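# Null-feature stability: which convex penalties have it, and at what price

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-knockoffs compare two regressions that differ by one conditionally null covariate. Their analysis uses the claim that adding such a covariate moves a regularized fit by $O(n^{-1/2})$. We ask which convex penalties have this property and what it costs. A fixed penalty has it exactly when replacing the covariate by its conditional expectation never increases the penalty. Ridge fails this test for every correlated covariate. We then allow arbitrary convex penalties tailored to the design. For the worst fixed design, the smallest instability compatible with sparse prediction risk $R/n$ is $\{\sqrt{2\log(p/R)}+O(1)\}/\sqrt n$. Even on nearly orthogonal designs, $n^{-1/2}$-stability can force a risk of order $\min(p/n,1)$ for signals with at most one nonzero coefficient. Conversely, for every Gaussian design, including $p\gg n$, a penalty built by optimal transport attains the sparse rate with instability $O(\sqrt{\log p/n})$.

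## 1 Introduction

Many conditional independence tests fit a model twice, with and without a covariate, and read the difference as evidence. This is reliable only if an irrelevant covariate leaves the fit almost unchanged.

Reyero Lobo, Thirion and Neuvial (2026) isolate this requirement in their study of Semi-knockoffs. Their two imputers regress a feature on the other features, with and without the response. Under the null, the response is therefore a null covariate. Their Theorem 4.1 states that deleting any null covariate changes an $\ell_2$-regularized empirical risk minimizer by $O_{\mathbb P}(n^{-1/2})$.

For a fixed regularization parameter $\lambda$, this statement is false. Take two standard Gaussian covariates with correlation $\rho\neq0$, and let the target be the first covariate plus independent Gaussian noise. The ridge coefficient of the second, null, covariate converges to
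$$\frac{\lambda\rho}{(1+\lambda)^2-\rho^2}\neq0 .$$
The proof given there uses one vector both as the regression parameter and as the penalized population minimizer. In reality, shrinkage leaves signal in the residual, and a correlated null covariate picks it up.

Letting $\lambda$ vanish fast enough restores stability, but gives up the benefit of regularization. This raises the question we answer: **can a convex penalty regularize effectively and still ignore null features?**

We prove three things.

- We characterize the fixed convex penalties that are null-feature stable, in terms of the conditional expectations $\nu_j$ used by Semi-knockoffs (Section 3).
- We determine the worst-case trade-off between stability and risk over all convex penalties, up to an additive constant (Section 4).
- For Gaussian rows, including $p\gg n$, we show that $n^{-1/2}$-stability can remove all benefit of sparsity. Stability at rate $\sqrt{\log p/n}$ is compatible with the sparse rate for every covariance (Section 5).

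**Notation:** We observe $y=X\beta+\varepsilon$, where $X\in\mathbb R^{n\times p}$, $n,p\ge2$, and $\varepsilon\sim\mathcal N(0,I_n)$ is independent of $X$. Feature $j$ is null if $\beta_j=0$. In a *fixed design*, $X$ is deterministic and $\Sigma=X^\top X/n\succ0$. In a *Gaussian design*, the rows are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$.

A *penalty* is a deterministic, lower semicontinuous, convex function $\Omega:\mathbb R^p\to\mathbb R\cup\{+\infty\}$. It is bounded below, finite at $0$, and coercive if $p>n$. It may depend on $n$ and $\Sigma$, and need not be separable. Let
$$\widehat\theta\in\arg\min_\theta\ \tfrac12\|y-X\theta\|^2+\Omega(\theta),$$
and let $\widetilde\theta^j$ minimize the same objective under $\theta_j=0$. We write $\varphi$ and $\bar\Phi$ for the standard normal density and tail, and $c,C$ for positive universal constants. Proofs are in Appendix B.

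## 2 Related work

### 2.1 Stability with respect to features

Classical algorithmic stability concerns the removal of observations (Bousquet and Elisseeff, 2002). For features, Ancona and Stramaglia (2005) study kernel predictors that are unaffected by a variable independent of both inputs and target. Strobl and Visweswaran (2015) use the penalty $\theta^\top\Sigma\theta$ to keep population coefficients within the Markov boundary. Reyero Lobo, Neuvial and Thirion (2025) assume asymptotic insensitivity to null features to obtain double robustness. For the Lasso, the exclusion of null features is governed by irrepresentability conditions (Meinshausen and Bühlmann, 2006; Zhao and Yu, 2006). We know of no earlier result on the best stability attainable by an arbitrary convex penalty.

### 2.2 Limits of convex regularization

Zhang, Wainwright and Jordan (2017) show that separable penalties miss the fast sparse rate on some designs. Bellec (2018) bounds the risk of general convex estimators from below through a noise barrier and a large-signal bias. Our lower bounds connect these two effects through a chain of feature deletions.

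Our upper bounds use the fact that the distance from the noise to a subdifferential controls the error (Oymak and Hassibi, 2016). Optimal transport appears in the analysis of optimal convex penalties for isotropic designs by Celentano and Montanari (2022).

## 3 Stable penalties

In a Gaussian design, the conditional expectation of feature $j$ given the others is $\nu_j(x)=\gamma_j^\top x$, where
$$\gamma_j=e_j-\Sigma^{-1}e_j/(\Sigma^{-1})_{jj}.$$
Substituting $\nu_j(x)$ for the $j$-th feature turns the predictor with coefficients $\theta$ into the one with coefficients
$$P_j\theta=\theta-\theta_je_j+\theta_j\gamma_j .$$
We use the same formulas in a fixed design.

**Theorem 3.1 (Characterization).** *Consider a Gaussian design with $p$ and $\Sigma$ fixed and $n\to\infty$. Let $\Omega=n\omega$ for a fixed penalty $\omega$. For each $j$, the following are equivalent.*

1. *$\omega(P_j\theta)\le\omega(\theta)$ for all $\theta$.*
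2. *$\|\widehat\theta-\widetilde\theta^j\|=O_{\mathbb P}(n^{-1/2})$ for every $\beta$ with $\beta_j=0$.*
3. *$\widehat\theta_j\to0$ in probability for every $\beta$ with $\beta_j=0$.*

The population part of this result is a version of the criterion of Brézis (1973) and Barthélemy (1996) for a convex set to be invariant under proximal maps. We give a direct proof. Call $\omega$ *stable at $j$* when these conditions hold.

**Corollary 3.2 (Standard penalties).**

- *Ridge is stable at $j$ if and only if feature $j$ is uncorrelated with all the others.*
- *The penalty $\theta^\top Q\theta$, with $Q\succeq0$, is stable at every $j$ if and only if $Q\Sigma^{-1}$ is diagonal. If the graph of nonzero correlations is connected, this means $Q\propto\Sigma$.*
- *The Lasso is stable at $j$ if and only if $\|\gamma_j\|_1\le1$.*

**Remark 3.3.** Figure 1 of Reyero Lobo et al. (2026) uses $\Sigma_{jl}=0.6^{|j-l|}$, for which $\|\gamma_j\|_1\le1.2/1.36<1$. The Lasso is therefore stable on that design, which agrees with their empirical observation. Ridge with fixed $\lambda$ is not.

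## 4 The price of stability

From now on the penalty may be tuned freely to $n$, $p$ and $\Sigma$. Fix a radius $B$ and put $\mathcal B=\{\beta:n\beta^\top\Sigma\beta\le B^2\}$. Define the *instability* and the *sparse risk* by
$$S(\Omega)^2=\max_j\sup_{\beta\in\mathcal B,\ \beta_j=0}\mathbb E\|X(\widehat\theta-\widetilde\theta^j)\|^2,\qquad
\mathcal R_s(\Omega)=\sup_{\beta\in\mathcal B,\ \|\beta\|_0\le s}\mathbb E\|X(\widehat\theta-\beta)\|^2 .$$
We compare fitted values because these are what the Semi-knockoff samplers use. Neither quantity is normalized by $n$, so stability at rate $n^{-1/2}$ means $S=O(1)$. Ordinary least squares has $S=1$ and $\mathcal R_s=p$.

### 4.1 The sharp trade-off

**Theorem 4.1 (Stability–risk trade-off).** *Let $p\le n$, $B\ge p$, $s\ge1$ and $4+8s\log(3pB)\le R\le p$.*

*(a) Every fixed design admits a penalty with*
$$\mathcal R_s(\Omega)\le R\quad\text{and}\quad S(\Omega)\le\sqrt{2\log(p/R)}+4 .$$

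*(b) There is a fixed design on which every penalty with $\mathcal R_1(\Omega)\le R$ satisfies*
$$S(\Omega)\ge\sqrt{2\log(p/R)}-7 .$$

Thus improving on least squares by a factor $F$ costs an instability of $\sqrt{2\log F}+O(1)$ in the worst case. Part (a) needs no restricted eigenvalue, incoherence or irrepresentability condition.

### 4.2 The transport penalty

For part (a), take a net $\beta^1,\dots,\beta^N$ of the signal class. Let $d_j$ be the multiple of $e_j-\gamma_j$ with $n\,d_j^\top\Sigma d_j=1$. This is the direction of the residual $x^j-\nu_j(x)$. We set
$$\Omega(\theta)=\min\Big\{\sum_k\pi_kh_k+\Delta\|\xi\|_1:\ \theta=\sum_k\pi_k\beta^k+\sum_j\xi_jd_j\Big\},\tag{1}$$
where $\pi$ ranges over probability vectors and $\xi$ over $\mathbb R^p$.

The second term makes $\Omega$ Lipschitz along each $d_j$. Condition 1 of Theorem 3.1 then holds up to an error proportional to $\Delta$. The heights $h_k$ are chosen so that each $\beta^k$ absorbs an equal share of the noise distribution in its subdifferential. In a fixed design, the risk is then $O(\log N+pe^{-\Delta^2/2})$.

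### 4.3 The obstruction

The expected optimal value of the objective is a convex function of $\beta$. Stability says that applying $P_j$ raises this function by at most $S$ per unit of distance.

Start from a signal with one nonzero coefficient and delete that feature. Its coefficient spreads over the features that predict it. Next, delete those features on which the noise points strongly the opposite way. The remaining signal is aligned with the noise, yet its value is not much higher than that of the initial signal. The learner must therefore either fit the noise or shrink the initial signal heavily. Lemma B.3 makes this precise.

## 5 High-dimensional designs

In this section $B=\sqrt n$, so the signal-to-noise ratio is at most one.

**Theorem 5.1 (Cost of the rate $n^{-1/2}$).** *For all $n,p$, $\eta\in(0,1/2]$ and $\Delta\ge1$, there is a $\Sigma$ with eigenvalues in $[(1-\eta)^2,(1+\eta)^2]$ such that the following holds. In the Gaussian design, and in any fixed design with this $\Sigma$, every penalty with $S(\Omega)\le\Delta$ satisfies*
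$$\mathcal R_1(\Omega)\ \ge\ \eta^4e^{-C\Delta^2}\min(n,p)-\Delta^2 .$$

The design consists of independent features, some of which load weakly on one further observed feature. When $p\ge n$, no convex penalty on this design is both $n^{-1/2}$-stable and uniformly consistent, even for signals with at most one nonzero coefficient.

**Theorem 5.2 (A logarithm suffices).** *Consider a Gaussian design with arbitrary $\Sigma\succ0$. If $s\ge1$ and $s\log(np)\le cn$, there is a penalty of the form (1) with*
$$\mathcal R_s(\Omega)\le Cs\log(np)\quad\text{and}\quad S(\Omega)\le C\sqrt{\log p}.$$

The stability bound covers dense signals too, although these cannot be estimated consistently when $p\gg n$.

The two theorems match when $\log p\asymp\log n$ and $s\log(np)\le\min(n,p)^{1-\alpha}$ for a fixed $\alpha>0$. In that range, the best stability rate compatible with the sparse rate is of order $\sqrt{\log p/n}$, in the worst case over $\Sigma$.

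**Remark 5.3.** The obstruction is specific to convex penalization. On the fixed designs of Theorem 5.1, soft-threshold the least squares coefficients at $C\sqrt{\log p/n}$, with and without feature $j$. The risk is $O(s\log p)$ (Donoho and Johnstone, 1994). The instability is at most $3$, because thresholding is 1-Lipschitz.

## 6 Discussion

Regularization does not by itself make a fit insensitive to null features. The penalty must be compatible with the conditional expectations $\nu_j$. Requiring this for all features at once has the price given by Theorem 4.1.

A single Semi-knockoff test needs stability for only one covariate, the response. That case is easier, since $\omega\circ P_j$ is stable at $j$ for any $\omega$ and leaves the reduced fit unchanged. However, $P_j$ then involves the regression of the response on the other features, which model-X methods try not to model.

Our results concern the quadratic loss and penalties chosen without looking at the target, so cross-validated tuning is not covered. The penalty (1) has exponentially many terms in $s$ and is not a practical algorithm. Two questions remain open: whether a tractable penalty achieves the same bounds on well-conditioned designs, and the exact leading constant for those designs.

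## References

- Ancona, N. and Stramaglia, S. (2005). An invariance property of kernel based predictors. arXiv:cond-mat/0502511.
- Aurenhammer, F., Hoffmann, F. and Aronov, B. (1998). Minkowski-type theorems and least-squares clustering. *Algorithmica*.
- Barthélemy, L. (1996). Invariance d'un convexe fermé par un semi-groupe associé à une forme non-linéaire. *Abstr. Appl. Anal.*
- Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. Preprint.
- Bellec, P. C. and Zhang, C.-H. (2023). Debiasing convex regularized estimators and interval estimation in linear models. *Ann. Statist.*
- Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR*.
- Brézis, H. (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland.
- Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*
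- Donoho, D. and Johnstone, I. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika*.
- Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *GAFA Seminar*.
- Meinshausen, N. and Bühlmann, P. (2006). High-dimensional graphs and variable selection with the Lasso. *Ann. Statist.*
- Oymak, S. and Hassibi, B. (2016). Sharp MSE bounds for proximal denoising. *Found. Comput. Math.*
- Reyero Lobo, A., Neuvial, P. and Thirion, B. (2025). Conditional feature importance revisited: double robustness, efficiency and inference. arXiv:2501.17520.
- Reyero Lobo, A., Thirion, B. and Neuvial, P. (2026). Semi-knockoffs: a model-agnostic conditional independence testing method with finite-sample guarantees. arXiv:2601.23124.
- Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *JASA*.
- Strobl, E. V. and Visweswaran, S. (2015). Markov boundary discovery with ridge regularized linear models. arXiv:1509.03935.
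- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*
- Zhang, Y., Wainwright, M. and Jordan, M. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.*
- Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *JMLR*.

## A Mathematical tools

Below, $g$ is a standard Gaussian vector. We use Gaussian concentration, the Poincaré inequality $\operatorname{Var}F(g)\le\mathbb E\|\nabla F(g)\|^2$, and four further facts.

**Moreau envelopes.** Let $F$ be closed, proper and convex, and let $M(y)=\min_f\frac12\|y-f\|^2+F(f)$, with minimizer $f(y)$. Then $M$ is convex and $\nabla M(y)=y-f(y)$. Both $f$ and $\nabla M$ are 1-Lipschitz. The convex conjugates satisfy $M^*=F^*+\frac12\|\cdot\|^2$.

**Talagrand (1996).** For a closed set $K$,
$$\mathbb E\operatorname{dist}(g,K)^2\le2\log\frac1{\mathbb P(g\in K)}.$$
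This is the transportation inequality applied to the Gaussian law conditioned on $K$.

**Šidák (1967).** For unit vectors $u_1,\dots,u_p$,
$$\mathbb P\big(\max_j|\langle u_j,g\rangle|\le\Delta\big)\ge(1-2\bar\Phi(\Delta))^p.$$

**Gordon (1988).** Let $G$ be an $n\times p$ standard Gaussian matrix and $T$ a closed subset of the unit sphere. With probability at least $1-e^{-t^2/2}$,
$$\inf_{v\in T}\|Gv\|\ge\sqrt{n-1}-\mathbb E\sup_{v\in T}\langle g,v\rangle-t.$$

## B Proofs

### B.1 Coordinates and a basic inequality

Write $\Sigma=H^\top H$ and $X=\sqrt n\,AH$. In a fixed design $A^\top A=I$. In a Gaussian design $A$ has i.i.d. $\mathcal N(0,1/n)$ entries. In both cases $\mathbb E\|Am\|^2=\|m\|^2$.

We use the coordinates $m=\sqrt nH\theta$ and keep the symbols $\Omega$ and $P_j$. Let $\mu,\widehat\mu,\widetilde\mu$ correspond to $\beta,\widehat\theta,\widetilde\theta^j$. Then $\mathcal B$ is the Euclidean ball of radius $B$.

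The vector $d_j$ becomes a unit vector $u_j$, orthogonal to all columns of $H$ except the $j$-th. The set $\{\theta_j=0\}$ becomes $u_j^\perp$, and $P_j$ becomes the orthogonal projection onto it. Every basis of unit vectors $(u_j)$ arises in this way: take the dual basis as the columns of $H$.

Put
$$r=y-A\widehat\mu,\qquad\widetilde r=y-A\widetilde\mu,\qquad a=Au_j,\qquad\widehat t=\langle u_j,\widehat\mu\rangle .$$
The optimal values $M(y)$ and $\widetilde M(y)$ of the full and reduced problems are Moreau envelopes. Their gradients are $r(y)$ and $\widetilde r(y)$.

Suppose $j$ is null. In a fixed design, $\langle a,\widetilde r\rangle=\langle a,\varepsilon\rangle\sim\mathcal N(0,1)$. In a Gaussian design, $a\sim\mathcal N(0,I/n)$ is independent of $(AP_j,\varepsilon)$, hence of $\widetilde r$. In both cases
$$\mathbb E\langle a,\widetilde r\rangle=0.\tag{2}$$

**Lemma B.1.** *If $\Omega(P_jm)\le\Omega(m)+\Delta|\langle u_j,m\rangle|$ for all $m$, then*
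$$\|r-\widetilde r\|^2\le|\widehat t|\,\big(\Delta+|\langle a,\widetilde r\rangle|\big).$$
*If the hypothesis holds for all $j$ in a fixed design, then $S(\Omega)\le\Delta+1$.*

*Proof.* The two optimality conditions give
$$\Omega(\widetilde\mu)-\Omega(\widehat\mu)\ge\langle r,r-\widetilde r\rangle,\qquad
\Omega(P_j\widehat\mu)-\Omega(\widetilde\mu)\ge\langle\widetilde r,\widetilde r-r-\widehat ta\rangle .$$
Adding them proves the first claim. In a fixed design, $|\widehat t|\le\|\widehat\mu-\widetilde\mu\|=\|r-\widetilde r\|$. Hence $\|r-\widetilde r\|\le\Delta+|\langle a,\varepsilon\rangle|$ for null $j$. ∎

### B.2 Characterization: Theorem 3.1 and Corollary 3.2

*1 implies 2.* Lemma B.1 with $\Delta=0$ gives
$$\sigma_{\min}(A)^2\|\widehat\mu-\widetilde\mu\|\le|\langle a,\widetilde r\rangle|.$$
Comparing the reduced objective with its value at $0$ gives $\|\widetilde r\|^2\le\|y\|^2+2n(\omega(0)-\inf\omega)=O_{\mathbb P}(n)$. So $\langle a,\widetilde r\rangle=O_{\mathbb P}(1)$. Since $\sigma_{\min}(A)\to1$, we get $\|\widehat\mu-\widetilde\mu\|=O_{\mathbb P}(1)$, which is 2.

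*2 implies 3* because $\widetilde\theta^j_j=0$.

*3 implies 1.* Let $\theta^\star$ minimize $\frac12(\theta-\beta)^\top\Sigma(\theta-\beta)+\omega(\theta)$, and put $\widehat\Sigma=X^\top X/n$. Adding the optimality conditions for $\widehat\theta$ and $\theta^\star$ gives
$$(\widehat\theta-\theta^\star)^\top\widehat\Sigma(\widehat\theta-\theta^\star)\le\big\langle(\widehat\Sigma-\Sigma)(\beta-\theta^\star)+X^\top\varepsilon/n,\ \widehat\theta-\theta^\star\big\rangle .$$
Thus $\widehat\theta\to\theta^\star$ in probability. By 3, $\theta^\star_j=0$ whenever $\beta_j=0$.

Now work in the inner product given by $\Sigma$, for which $P=P_j$ is an orthogonal projection. Let $e$ be the Moreau envelope of $\omega$. At points of the range of $P$, its gradient $\beta-\theta^\star$ lies in that range. Convexity then gives $e\circ P\le e$.

For any $F$, the inequality $F\circ P\le F$ passes to the conjugate:
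$$F^*(Pw)=\sup_x\{\langle w,Px\rangle-F(x)\}\le\sup_x\{\langle w,Px\rangle-F(Px)\}\le F^*(w).$$
Apply this to $e^*=\omega^*+\frac12\|\cdot\|^2$ at the point $(1-\alpha)Pw+\alpha w$, where $\omega^*(w)<\infty$. The case $\alpha=1$ shows that $\omega^*(Pw)$ is finite. For $0<\alpha<1$, convexity gives
$$\omega^*(Pw)\le(1-\alpha)\omega^*(Pw)+\alpha\omega^*(w)+\tfrac{\alpha^2}2\|w-Pw\|^2.$$
Rearranging, dividing by $\alpha$ and letting $\alpha\to0$ yields $\omega^*\circ P\le\omega^*$. Conjugating once more gives 1. ∎

For the corollary, condition 1 says that $t\mapsto\omega(\theta+t\Sigma^{-1}e_j)$ is minimized at $0$ whenever $\theta_j=0$. For $\theta^\top Q\theta$, this means that $Q\Sigma^{-1}e_j$ is a multiple of $e_j$. The case $Q=\lambda I$ is ridge. If $Q=D\Sigma$ with $D$ diagonal, symmetry forces $D_{jj}=D_{ll}$ whenever $\Sigma_{jl}\ne0$. Finally,
$$\|P_j\theta\|_1\le\|\theta\|_1+|\theta_j|(\|\gamma_j\|_1-1),$$
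with equality at $\theta=e_j$. ∎

### B.3 The transport penalty: Theorem 4.1(a)

Let $\mu_1,\dots,\mu_N$ be distinct points, and let $\Delta,b>0$. In the present coordinates, (1) reads
$$\Omega(m)=\min\Big\{\sum_k\pi_kh_k+\Delta\|\xi\|_1:\ m=\sum_k\pi_k\mu_k+\sum_j\xi_ju_j\Big\}.$$
This function is finite, convex and coercive. It is $\Delta$-Lipschitz along every $u_j$, so Lemma B.1 applies. Define
$$K=\{w:\max_j|\langle u_j,w\rangle|\le\Delta\},\qquad K_k=\{w\in K:\ \langle w,\mu_k\rangle-h_k\ge\langle w,\mu_l\rangle-h_l\ \text{ for all }l\}.$$

**Lemma B.2.** *The heights can be chosen with $h_1=0$ and $\mathbb P(bg\in K_k)=\mathbb P(bg\in K)/N$ for all $k$. Then $\Omega(\mu_k)=h_k$, $K_k\subset\partial\Omega(\mu_k)$, and*
$$\mathbb E\operatorname{dist}(bg,K_k)^2\le2b^2\log\frac N{\mathbb P(bg\in K)}.$$

*Proof.* The choice of heights is the usual one in semi-discrete transport (Aurenhammer et al., 1998). Let $w$ have the law of $bg$ conditioned on $K$, and consider
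$$h\mapsto\mathbb E\max_k\{\langle w,\mu_k\rangle-h_k\}+\frac1N\sum_kh_k.$$
This convex function is invariant under a common shift of the $h_k$. It is coercive on $\{\sum_kh_k=0\}$, so it has a minimizer. Ties have probability zero, so its partial derivatives are $1/N-\mathbb P(w\in K_k)$. They vanish at the minimizer, which we shift to have $h_1=0$.

For $w\in K_k$ and any representation of $m$,
$$\sum_l\pi_lh_l+\Delta\|\xi\|_1\ge h_k+\langle w,m-\mu_k\rangle.$$
Together with $\Omega(\mu_k)\le h_k$, this gives $\Omega(\mu_k)=h_k$ and $w\in\partial\Omega(\mu_k)$. The last bound is Talagrand's inequality. ∎

*Proof of Theorem 4.1(a).* The $s$-sparse part of $\mathcal B$ is a union of at most $p^s$ balls of dimension at most $s$. It contains a 1-net with $\mu_1=0$ and $N\le(3pB)^s$. Take $b=1$ and $\Delta=\sqrt{2\log(12p/R)}$. Lemma B.1 gives
$$S\le\Delta+1\le\sqrt{2\log(p/R)}+4.$$

Here $\widehat\mu=\operatorname{prox}_\Omega(\mu+g)$ with $g=A^\top\varepsilon$. The proximal map sends $\mu_k+K_k$ to $\mu_k$. So at $\mu=\mu_k$ the error is at most $\operatorname{dist}(g,K_k)$. The error vector $\widehat\mu-\mu$ is 1-Lipschitz in $\mu$. Hence
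$$\|\widehat\mu-\mu\|\le1+\operatorname{dist}(g,K_k)\quad\text{whenever }\|\mu-\mu_k\|\le1.$$

Since $\Delta\ge1$, Šidák's inequality gives $-\log\mathbb P(g\in K)\le\frac32pe^{-\Delta^2/2}$. Therefore
$$\mathcal R_s\le2+4\log N+6pe^{-\Delta^2/2}\le R.\qquad∎$$

### B.4 The deletion inequality

A *path* from $x$ is a finite sequence obtained by successively applying projections $P_j$. Write $x_*$ for its endpoint and $\ell$ for the sum of the lengths of its steps.

**Lemma B.3.** *In either design model, suppose $S(\Omega)\le\Delta$ and $\mathcal R_1(\Omega)\le R$. Let $x\in\mathcal B$ correspond to a 1-sparse signal. Consider a random path from $x$ and standard Gaussian vectors $\varepsilon,\varepsilon'$ such that:*

- *$\varepsilon$ is independent of $A$;*
- *$A$, $\varepsilon'$ and the path are mutually independent.*

*Put $D=\mathbb E\|\varepsilon-\varepsilon'\|^2$. Then*
$$\mathbb E\langle\varepsilon,Ax_*\rangle-\Delta\,\mathbb E\ell\ \le\ 2\|x\|\sqrt R+\sqrt{RD}+D/2 .$$

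*Proof.* Let $V(\mu)=\mathbb EM(A\mu+\varepsilon)$. We use the convexity inequality $M(y')\ge M(y)+\langle r(y),y'-y\rangle$ three times.

First, let $\mu\in\mathcal B\cap u_j^\perp$. By (2) and Cauchy–Schwarz,
$$|\mathbb E\langle a,r\rangle|=|\mathbb E\langle a,r-\widetilde r\rangle|\le\Delta.$$
So $V(\mu)\le V(\mu+tu_j)+\Delta|t|$ for all $t$. Projections preserve $\mathcal B$, so summing along the path gives $V(x_*)\le V(x)+\Delta\ell$.

Second, at the signal $x$ we have $r=\varepsilon-A(\widehat\mu-x)$. Hence
$$V(x)-V(0)\le\mathbb E\langle r,Ax\rangle\le\|x\|\sqrt R.$$

Third, let $f$ be the fitted vector for the response $\varepsilon$, so that $\mathbb E\|f\|^2\le R$. By the independence assumptions,
$$\mathbb EV(x_*)-V(0)=\mathbb E[M(Ax_*+\varepsilon')-M(\varepsilon)]\ge\mathbb E\langle\varepsilon-f,\ Ax_*+\varepsilon'-\varepsilon\rangle.$$
We have $\mathbb E\langle\varepsilon,\varepsilon'-\varepsilon\rangle=-D/2$ and $\mathbb E\|Ax_*\|^2\le\|x\|^2$. The right side is thus at least
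$$\mathbb E\langle\varepsilon,Ax_*\rangle-D/2-\sqrt R\,(\|x\|+\sqrt D).$$
Combining the three bounds proves the lemma. ∎

### B.5 The sharp lower bound: Theorem 4.1(b)

Index the features by $0,\dots,d$ with $d=p-1$, and put $\rho=1/(900R)$. Let $u_1,\dots,u_d$ be unit vectors spanning $e_0^\perp$, with pairwise inner products $\rho$. Let $v$ be their normalized sum, and set $u_0=(e_0-v)/\sqrt2$. This defines the design. For $j\ge1$,
$$\langle u_j,v\rangle=\sqrt{\rho+(1-\rho)/d}\ge\sqrt\rho .$$

Let $\Omega$ have $\mathcal R_1(\Omega)\le R$, and write $S=S(\Omega)$. We may assume $S\le\sqrt{2\log p}$, so that $S\le\sqrt R$.

*The path.* The signal $x=Be_0$ is 1-sparse, since it is orthogonal to $u_1,\dots,u_d$. Put $g=A^\top\varepsilon$. First apply $P_0$. This step has length at most $B$ and reaches the deterministic point $B(e_0+v)/2$. Then apply $P_j$ once for each $j$ in
$$J=\{j\ge1:\langle u_j,g\rangle\le-(S+1)\}.$$

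All unvisited $u_j$ have the same inner product with the current point, and each step multiplies it by $1-\rho$. The $k$-th of these steps therefore subtracts $t_ku_j$, where
$$t_k=t_1(1-\rho)^{k-1},\qquad t_1\ge B\sqrt\rho/2.$$
It increases the inner product with $g$ by at least $(S+1)t_k$. Hence
$$\mathbb E\langle g,x_*\rangle-S\,\mathbb E\ell\ \ge\ \frac B{2\sqrt\rho}\,\mathbb E\big[1-(1-\rho)^{|J|}\big]-SB.$$

Jointly in law, $\langle u_j,g\rangle=\sqrt\rho\,z_0+\sqrt{1-\rho}\,z_j$ with independent standard normal $z_j$. Given $z_0\le0$, the count $|J|$ dominates a $\mathrm{Bin}(d,q)$ variable, where $q=\bar\Phi((S+1)/\sqrt{1-\rho})$. So the last expectation is at least $(1-e^{-\rho qd})/2$.

*Conclusion.* Take $\varepsilon'=\varepsilon+A(g'-g)$ with an independent standard Gaussian $g'$, so that $D=2p$. Since $6\le R\le p\le B$, the right side of Lemma B.3 is at most $3B\sqrt R$. Thus
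$$7.5\sqrt R\,(1-e^{-\rho qd})\le3\sqrt R+S\le4\sqrt R .$$
This forces $\rho qd<1$, so $q\le1800R/p$.

On the other hand, $(S+1)/\sqrt{1-\rho}\le S+1.01$, so $q\ge\varphi(S+2.01)$. It follows that $(S+2.01)^2\ge2\log(p/R)-17$. Hence $S\ge\sqrt{2\log(p/R)}-7$. ∎

### B.6 Nearly orthogonal designs: Theorem 5.1

Let
$$d=\min\{p-1,\ \lfloor\eta^2n/(50\Delta)^2\rfloor\}.$$
If $d=0$, the claimed bound is nonpositive for large $C$, so assume $d\ge1$. Index the features from $0$, put $v=d^{-1/2}\sum_{j=1}^de_j$, and take $H=I+\eta e_0v^\top$. Its singular values lie in $[1-\eta,1+\eta]$. We have $u_0\propto e_0-\eta v$ and $u_j=e_j$ for $j\ge1$. Set
$$\lambda=5\Delta,\qquad\tau=5\lambda,\qquad T=\tau\sqrt d\,\frac{1+\eta^2}\eta\le\frac{10\lambda\sqrt d}\eta\le\sqrt n.$$
The signal $x=Te_0$ is 1-sparse and lies in $\mathcal B$. Coordinates $1,\dots,d$ of $P_0x$ all equal $\tau$.

*The path.* Let $A_0$ consist of columns $1,\dots,d$ of $A$. Put $W=A_0^\top A_0$, $Q=A_0W^{-1/2}$ and $g=Q^\top\varepsilon$. Then $g$ is standard Gaussian and independent of $A$. Apply $P_0$, and then $P_j$ for each $j\in J=\{j:g_j<-\lambda\}$.

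We have $\mathbb EW^{1/2}=\kappa I$ with $\kappa\ge2^{-1/2}$. In a fixed design this holds because $W=I$. In a Gaussian design it follows from rotation invariance and Hölder's inequality,
$$d=\mathbb E\operatorname{tr}W\le(\mathbb E\operatorname{tr}W^{1/2})^{2/3}(\mathbb E\operatorname{tr}W^2)^{1/3},$$
since $\mathbb E\operatorname{tr}W^2=d(n+d+1)/n\le2d$. Therefore
$$\mathbb E\langle\varepsilon,Ax_*\rangle=-\tau\,\mathbb E\langle W^{1/2}g,\mathbf 1_J\rangle=\kappa\tau d\varphi(\lambda),\qquad
\mathbb E\ell\le T+\tau d\varphi(\lambda)/\lambda.$$
The left side of Lemma B.3 is thus at least $\frac52\lambda d\varphi(\lambda)-\Delta T$.

*The coupling.* Let $g''$ be an independent copy of $g$. Put $g'_j=g_j$ if both $g_j$ and $g''_j$ are at least $-\lambda$, and $g'_j=g''_j$ otherwise. Conditionally on $j\in J$, and also on $j\notin J$, the variable $g_j'$ is standard normal. So $g'$ is standard Gaussian and independent of $J$.

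The vector $\varepsilon'=\varepsilon+Q(g'-g)$ then meets the conditions of Lemma B.3, and
$$D\le2d\,\mathbb E[g_1^2+1;\ g_1<-\lambda]=2d\big(\lambda\varphi(\lambda)+2\bar\Phi(\lambda)\big)\le3\lambda d\varphi(\lambda)\le T^2.$$

*Conclusion.* With $R=\mathcal R_1(\Omega)$, the lemma gives $\lambda d\varphi(\lambda)\le T(3\sqrt R+\Delta)$. Hence
$$\frac\eta{10}\sqrt d\,\varphi(5\Delta)\le3\sqrt R+\Delta\le\sqrt{10(R+\Delta^2)}.$$
Since $d\ge\eta^2\min(n,p)/(5000\Delta^2)$, the theorem follows. ∎

### B.7 Gaussian designs: Theorem 5.2

Put $L=s\log(np)$ and $\Delta=C_0\sqrt{\log p}$. We first take $C_0$ large, and then the constant $c$ in $L\le cn$ small.

Use the net of Section B.3, for which $\mu_1=0$ and $\log N\le CL$. Apply Lemma B.2 with $b=4$. A union bound gives $\mathbb P(4g\in K)\ge1/2$.

The cell $K_1$ has probability at least $1/(2N)$ and lies in $\{w:\langle w,\mu_k\rangle\le h_k\}$. Hence
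$$h_k\ge-4\|\mu_k\|\sqrt{2\log(2N)}\ge-n.$$
Compare the full or the reduced objective with its value at $0$. For any response $y$, the residual and the vector $\xi$ in an optimal representation of the fit satisfy
$$\tfrac12\|\text{residual}\|^2+\Delta\|\xi\|_1\le\tfrac12\|y\|^2+n.\tag{3}$$

**Risk.** The prediction error is $\varepsilon-r(A\mu+\varepsilon)$, and $r$ is 1-Lipschitz. Replacing $\mu$ by a nearest net point changes its root mean square by at most $1$. So we take $\mu=\mu_k$.

Let $\psi(v)=\sup_{w\in K_k}\langle w,v\rangle$ and $\delta(g)=\operatorname{dist}(4g,K_k)$. Then
$$4\langle g,v\rangle\le\psi(v)+\delta(g)\|v\|\quad\text{for all }v.\tag{4}$$
By Lemma B.2 and Gaussian concentration, there is $\delta_0\le C\sqrt L$ with $\mathbb E\delta(g)\le\delta_0$ and $\mathbb P(\delta(g)>\delta_0)\le n^{-2}$.

Consider the cone $\mathcal C=\{v:\psi(v)\le\delta_0\|v\|\}$. By (4), its intersection with the unit sphere has Gaussian width at most $\delta_0/2$. Write $A^\top\varepsilon=(\|\varepsilon\|/\sqrt n)\,g$, where $g$ is standard Gaussian. Using Gordon's inequality, outside an event of probability $Cn^{-2}$ we have
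$$\delta(\pm g)\le\delta_0,\qquad\|\varepsilon\|\le2\sqrt n,\qquad\|Av\|\ge\|v\|/2\ \text{ for all }v\in\mathcal C.$$

Let $v=\widehat\mu-\mu_k$. Adding (4) for $g$ and $-g$ gives $\psi(v)\ge-\delta_0\|v\|$. Optimality of $\widehat\mu$ and the inclusion $K_k\subset\partial\Omega(\mu_k)$ give
$$\|Av\|^2\le\langle A^\top\varepsilon,v\rangle-\psi(v)\le\tfrac12\big(\delta_0\|v\|-\psi(v)\big)\le\delta_0\|v\|.$$
The middle bound shows that $v\in\mathcal C$. Hence $\|Av\|\le2\delta_0$.

By (3), $\mathbb E\|Av\|^4\le Cn^2$, so the exceptional event contributes $O(1)$ to the risk. Thus $\mathcal R_s\le CL$.

**Stability.** Fix $j$ and $\mu\in\mathcal B\cap u_j^\perp$, and put $A_-=AP_j$. By Lemma B.1, the main task is to bound $\widehat t$. As in Bellec and Zhang (2023), we use the independence of $a$ from $A_-$ together with a bound on the degrees of freedom. Define the convex function
$$G(t)=\widetilde M(y-ta)-\widetilde M(y),\qquad G(0)=0.$$
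Inserting $P_j\widehat\mu$ into the reduced problem gives
$$\widetilde M(y-\widehat ta)\le M(y)+\Delta|\widehat t|\le\widetilde M(y)+\Delta|\widehat t|.$$
By convexity, $|\widehat t|\ge t>0$ therefore implies $\min\{G(t),G(-t)\}\le\Delta t$.

Outside an event of probability $(N+p+1)e^{-n/2}\le e^{-n/4}$, we have $\|A_-m\|\le2\|m\|$ whenever $m$ is $\mu$, a net point, or some $u_l$. Condition on such an $A_-$, and denote the conditional expectation by $\mathbb E'$.

The representation of $\widetilde\mu$ gives
$$\langle A\widetilde\mu,\varepsilon\rangle\le\max_k\langle A_-\mu_k,\varepsilon\rangle+\|\xi\|_1\max_l|\langle A_-u_l,\varepsilon\rangle|.$$
By (3), Cauchy–Schwarz and the usual bound for Gaussian maxima,
$$\mathbb E'\langle A\widetilde\mu,\varepsilon\rangle\le C\sqrt{nL}+Cn\sqrt{\log p}/\Delta\le n/2.$$
Hence $\mathbb E'\langle\widetilde r,\varepsilon\rangle\ge n/2$.

Let $0<t\le\sqrt n$ and $\sigma=\sqrt{1+t^2/n}$, so that $\sigma-1\ge t^2/(3n)$. Conditionally, $y\mp ta$ has the law of $y+(\sigma-1)\varepsilon$. Convexity of $\widetilde M$ gives
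$$\mathbb E'G(\pm t)\ge(\sigma-1)\,\mathbb E'\langle\widetilde r,\varepsilon\rangle\ge t^2/6.$$
The Poincaré inequality in $(\varepsilon,\sqrt n\,a)$ and (3) give
$$\operatorname{Var}'G(\pm t)\le t^2\,\mathbb E'\|a\|^2+\frac{t^2}n\,\mathbb E'\|\widetilde r(y\mp ta)\|^2\le9t^2.$$
Apply Chebyshev's inequality and remove the conditioning. We obtain
$$\mathbb P(|\widehat t|\ge t)\le C/t^2\qquad\text{for }12\Delta\le t\le\sqrt n.$$

In particular, $\mathbb E[|\widehat t|^{3/2};\,|\widehat t|\le\sqrt n]\le C\Delta^{3/2}$. Given $\widetilde r$, the variable $\langle a,\widetilde r\rangle$ is $\mathcal N(0,\|\widetilde r\|^2/n)$, so by (3) its third absolute moment is bounded. Lemma B.1 and Hölder's inequality now give
$$\mathbb E\big[\|r-\widetilde r\|^2;\ |\widehat t|\le\sqrt n\big]\le C\Delta^2.$$

The remaining event has probability at most $C/n$. By (3),
$$\|r-\widetilde r\|^2\le24n+4(\|y\|^2-4n)_+ .$$
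The entries of $y$ are i.i.d. centered Gaussians of variance at most $2$, so the last term has bounded mean. This event therefore contributes $O(1)$, and $S(\Omega)\le C\sqrt{\log p}$. ∎
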